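\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}

\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\REL}{\ensuremath{\mathcal{ELH}^{\rho}_{\bot}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PK}{\mathcal{P}}
\newcommand{\Con}{\mathbb{C}}
\newcommand{\Ind}{\mathsf{Ind}}
\newcommand{\Aux}{\mathsf{Aux}}
\newcommand{\Cert}{\mathsf{Cert}}
\newcommand{\zero}{\mathbf{0}}
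\newcommand{\ext}[1]{\llbracket #1\rrbracket}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1.}}

\title{Rewriting Queries over Rough \EL\ Ontologies without Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The combined approach answers a conjunctive query over a knowledge base by
evaluating a first-order rewriting in a finite canonical interpretation.
Pe\~naloza, Thost, and Turhan stated that, for consistent knowledge bases in the
rough description logic \REL, such a rewriting can be computed in polynomial time
from the query and the role inclusions alone. We give a short proof in which
equations between tuples of variables replace their analysis of forks and cycles.

Their canonical interpretation needs a correction for one sort of element: we show
that, for the interpretation as printed, some queries have no rewriting at all.
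For consistent knowledge bases with a non-empty ABox, we prove the theorem for the
corrected interpretation, which is computable in polynomial time, and also for the
printed one whenever it is a model of the knowledge base.
\end{abstract}

\section{Introduction}

In ontology-based query answering, a set of facts (the ABox) is queried together
with background knowledge (the TBox) formulated in a description logic (DL). The
two make up a knowledge base (KB), and the task is to find the answers that hold
in all its models. Rough DLs add a qualitative form of vagueness to this setting
\citep{SKP07}. Following \citet{Paw82}, they divide the domain into
\emph{granules} of indiscernible objects, and approximate a concept from above by
the granules that meet it and from below by those that it contains. If wines are
indiscernible when they taste alike, for instance, then
$\mathsf{Cheap}\sqcap\overline{\mathsf{Awarded}}$ describes the cheap wines that
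taste like a prize winner. Subsumption in rough extensions of \EL\ has been
studied by \citet{PZ13} and, for several indiscernibility relations, by
\citet{PT24}.

The \emph{combined approach} of \citet{LTW09} answers conjunctive queries in \EL\
by first absorbing the TBox into a finite canonical interpretation. This
interpretation reuses its auxiliary elements and therefore admits spurious
matches. The query is extended by \emph{filters}, which reject matches that rely
on forks or cycles among these elements. Filters, placed in the query or applied
afterwards, also underlie later versions of the approach
\citep{LSTW13,SMH13,FCS15}.

\citet{PTT18}, building on their report \citep{PTT14}, carried the approach over
to the rough DL \REL. Their main theorem says that a first-order rewriting can be
computed in polynomial time from the query and the role inclusions. Its proof, the
only one we know of, uses two equivalence relations on query terms, four sets that
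describe forks and cycles, prime implicants of sets of roles, and an unfolding of
concept atoms. A construction with six cases then lifts a filtered match to an
unraveling of the canonical interpretation.

Our proof uses none of these and never examines the shape of the query. We arrange
the unraveling as a family of copies of the canonical interpretation, each with an
\emph{address} that is a string of canonical elements. Following a role edge to an
auxiliary element prepends a few symbols to the address. A match only needs short
addresses, so every query term can carry its address in a tuple of variables, and
the rewriting merely repeats the definition of the unraveling atom by atom. In
addition, we attach to each canonical element the set of objects it stands for,
which lets us treat all four sorts of elements in a single induction.

The idea of guessing a bounded part of a universal model with extra variables and
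two distinguished elements is due to \citet{GS11}; see also \citet{KKPZ12} and,
for combined rewritings, \citet{GMP23}. Their rewritings guess derivations and
depend on the whole ontology. Ours guesses only addresses, which are in essence
the familiar Skolem terms of the chase. The canonical elements are those of
\citet{PTT18}, and the use of an unraveling as a reference model follows
\citet{LTW09}.

One correction to the statement is unavoidable. In the canonical interpretation
printed by \citet[Figure~2]{PTT18}, the witness of an upper approximation does not
combine what is known about itself with what is known about its granule. That
interpretation need not be a model, and we show that the theorem, read literally,
fails for it. We correct the facts assigned to these witnesses and prove the
theorem for all conjunctive queries and all consistent KBs with a non-empty ABox.
Whenever the printed interpretation is a model, the proof applies to it as well.

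Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:combined} contains
the entire proof and relies on no earlier result. Section~\ref{sec:original}
compares the two canonical interpretations. Its claims are not needed for the
theorem and are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\mypar{Syntax}
We fix disjoint, countably infinite sets of concept names, role names, and
individual names, and a further binary symbol $\rho$. With $A$ a concept name and
$r$ a role name, \REL\ \emph{concepts} are given by
\[
C ::= A \mid \top \mid \bot \mid C\sqcap C \mid \exists r.C \mid
\overline{C} \mid \underline{C}.
\]
A KB $\K=(\T,\A)$ consists of a finite \emph{TBox} $\T$ of general concept
inclusions (GCIs) $C\sqsubseteq D$ and role inclusions (RIs) $r\sqsubseteq s$, and
a finite \emph{ABox} $\A$ of assertions $A(a)$, $r(a,b)$, and $\rho(a,b)$. We write
$\Con(\T)$ for the set of concepts in $\T$, subconcepts included, and $\Ind(\A)$
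for the set of individual names in $\A$. For a set $\R$ of RIs, $\sqsubseteq_\R$
is its reflexive and transitive closure.

\mypar{Semantics}
An \emph{interpretation} $\J$ has a non-empty domain. It interprets concept names
as sets, role names as binary relations, the individual names in use as distinct
elements, and $\rho$ as an equivalence relation, whose classes are the
\emph{granules}. For a set $X$ of elements, $\overline{X}$ is the union of the
granules that meet $X$, and $\underline{X}$ is the union of those contained in
$X$. The concepts $\overline{C}$ and $\underline{C}$ are interpreted by applying
these operations to $C^\J$. The other constructors, models, consistency, and
entailment are defined as usual.

\mypar{Query Answering}
A \emph{term} is a variable or an individual name. A \emph{conjunctive query} (CQ)
$\Phi(\vec x)$ has the form $\exists\vec y.\varphi$, where $\varphi$ is a
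conjunction of atoms $C(t)$, $r(t,t')$, and $\rho(t,t')$ over terms, and $C$ may be
any concept. For a tuple $\vec a$ of individual names, a \emph{match} for
$\Phi(\vec a)$ in $\J$ maps the terms of $\Phi$ to elements so that $x_i$ goes to
$a_i^\J$, each individual name $a$ goes to $a^\J$, and all atoms hold. The set
$\Cert(\Phi,\K)$ of \emph{certain answers} consists of the tuples that have a match
in every model of $\K$.

First-order (FO) queries may use equality and a unary predicate $\Aux$ defined
below, as do those of \citet{PTT18}. In an FO query, $C(t)$ abbreviates its
standard translation, which has linear size. In particular, $\overline{C}(t)$ is
$\exists y.(\rho(t,y)\wedge C(y))$ and $\underline{C}(t)$ is
$\forall y.(\rho(t,y)\to C(y))$.

\section{The Combined Approach with Addresses}\label{sec:combined}

Throughout this section, $\Phi$ is a CQ, $\K=(\T,\A)$ is a KB, and $\R$ is the set
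of RIs in $\T$. We assume that
\begin{enumerate}
\item $\K$ is consistent,
\item the individual names of $\Phi$ occur in $\A$, and
\item $\A$ is not empty.
\end{enumerate}
The first two assumptions are made by \citet{PTT18}. The third is implicit there,
as the canonical domain would otherwise be empty; it can always be met by adding
an assertion $\rho(a,a)$. We do not need their normal form for TBoxes or their
exclusion of role synonyms.

\subsection{Absorbing the TBox}\label{sec:absorb}

The canonical interpretation is built from two groups of elements. The
\emph{seeds} are the individuals in $\Ind(\A)$ and elements $x_C$ for
$C\in\Con(\T)$. Each seed $e$ has the \emph{satellites} $\ell_e$ and $x_{C,e}$ for
$C\in\Con(\T)$. In a model $\J$ of $\K$, each such element $d$ stands for a set
$\ext{d}^\J$:
\[
\ext{a}^\J=\{a^\J\},\qquad
\ext{x_C}^\J=C^\J,\qquad
\ext{\ell_e}^\J=\overline{\ext{e}^\J},\qquad
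\ext{x_{C,e}}^\J=C^\J\cap\overline{\ext{e}^\J}.
\]
We write $d\Vdash C$ if $\ext{d}^\J\subseteq C^\J$ in every model $\J$ of $\K$.

\begin{definition}\label{def:can}
The domain $\Delta$ of the \emph{canonical interpretation}
$\I=\I^{\mathsf{re}}_\K$ is the least set that contains $\Ind(\A)$ and satisfies,
for all $D\in\Con(\T)$ and all role names $r$:
\begin{itemize}
\item if $d\in\Delta$ and $d\Vdash\exists r.D$, then $x_D\in\Delta$;
\item if $e\in\Delta$ is a seed, then $\ell_e\in\Delta$, and also
$x_{D,e}\in\Delta$ provided that $e\Vdash\overline{D}$.
\end{itemize}
On this domain, $a^\I=a$ and
\begin{align*}
A^\I&=\{d\mid d\Vdash A\},\\
r^\I&=\{(a,b)\mid s(a,b)\in\A,\ \K\models s\sqsubseteq r\}
      \cup\{(d,x_D)\mid d\Vdash\exists r.D\}.
\end{align*}
The relation $\rho^\I$ is the least equivalence relation that satisfies the
$\rho$-assertions of $\A$ and relates every satellite to its seed. The predicate
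$\Aux$ holds exactly for the elements $x_D$.
\end{definition}

This is the reachable canonical interpretation of \citet{PTT18}, except for the
concept names and outgoing edges of the elements $x_{C,e}$; see
Section~\ref{sec:original}. Every step in $\I$ can be followed in every model.

\begin{lemma}\label{lem:step}
Let $\J$ be a model of $\K$ and $d,d'\in\Delta$.
\begin{enumerate}
\item[(a)] If $(d,d')\in r^\I$, then each element of $\ext{d}^\J$ has an
$r$-successor in $\ext{d'}^\J$.
\item[(b)] If $(d,d')\in\rho^\I$, then $\ext{d}^\J$ and $\ext{d'}^\J$ meet the same
granules.
\item[(c)] $\ext{d}^\J\neq\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For an edge $(d,x_D)$, this is what $d\Vdash\exists r.D$ says. For an edge
$(a,b)$, we have $\K\models r(a,b)$.

(b) Meeting the same granules is an equivalence relation, so it suffices to check
the pairs that generate $\rho^\I$. The claim is clear for asserted pairs and for
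$(e,\ell_e)$. If $x_{D,e}\in\Delta$, then $e\Vdash\overline{D}$. Hence every
granule that meets $\ext{e}^\J$ meets $\ext{x_{D,e}}^\J$, and by definition no
other granule does.

(c) This holds for individuals, and (a) and (b) propagate it along the clauses
that generate $\Delta$.
\end{proof}

\begin{lemma}\label{lem:truth}
Let $d\in\Delta$.
\begin{enumerate}
\item[(a)] For every concept $C$, if $d\in C^\I$, then $d\Vdash C$.
\item[(b)] For every $C\in\Con(\T)$, if $d\Vdash C$, then $d\in C^\I$.
\end{enumerate}
Consequently, $\I$ is a model of $\K$.
\end{lemma}
\begin{proof}
Both parts are shown by induction on $C$. Concept names, $\top$, and conjunctions
are immediate. Let $e$ be a seed in the granule of $d$.

(a) The case $\bot$ is vacuous. The cases $\exists r.D$ and $\overline{D}$ follow
from the induction hypothesis and Lemma~\ref{lem:step}(a) and~(b), respectively.
If $d\in\underline{D}^\I$, then $\ell_e\in D^\I$, and so $\ell_e\Vdash D$. By
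Lemma~\ref{lem:step}(b), $\overline{\ext{d}^\J}=\ext{\ell_e}^\J\subseteq D^\J$ in
every model $\J$, which means $d\Vdash\underline{D}$.

(b) By consistency and Lemma~\ref{lem:step}(c), $d\Vdash\bot$ is impossible. If
$d\Vdash\exists r.D$, then $d$ has the $r$-successor $x_D$, and $x_D\Vdash D$. If
$d\Vdash\overline{D}$, then $e\Vdash\overline{D}$ by Lemma~\ref{lem:step}(b), so
$x_{D,e}$ is in the granule of $d$, and $x_{D,e}\Vdash D$. If
$d\Vdash\underline{D}$, then $d'\Vdash D$ for all $d'$ in the granule of $d$, again
by Lemma~\ref{lem:step}(b). In each case the induction hypothesis gives
$d\in C^\I$.

The assertions and RIs hold in $\I$ by definition. For a GCI $C\sqsubseteq D$ in
$\T$, $d\in C^\I$ implies $d\Vdash C$, hence $d\Vdash D$, and hence $d\in D^\I$.
\end{proof}

We now unravel $\I$. Choose any two distinct elements of $\Delta$ and call them
$0$ and $1$; they exist since $\Delta$ contains some $a$ and $\ell_a$. Enumerate
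the role names as $r_1,r_2,\ldots$ so that $r_1,\ldots,r_m$ are those occurring in
$\R$ or $\Phi$.

An \emph{address} is an infinite sequence over $\Delta$ with only finitely many
entries other than $0$. Its \emph{length} is the position of the last such entry;
the address $\zero=000\cdots$ has length zero. For $d\in\Delta$, $i\ge1$, and an
address $\sigma$, the concatenation
\[
d\,0^i\,1\,\sigma
\]
is an address that records an $r_i$-step taken from $d$ at address $\sigma$. It
determines $d$, $i$, and $\sigma$ uniquely, and it is longer than $\sigma$ by
$i+2$.

The \emph{unraveling} $\U$ consists of one copy of $\I$ for each address, with the
edges into $\Aux$ redirected to other copies. Its elements are the pairs
$(\sigma,d)$ of an address and an element of $\Delta$. We set $a^\U=(\zero,a)$, and
$(\sigma,d)\in A^\U$ iff $d\in A^\I$. Two elements $(\sigma,d)$ and $(\sigma',d')$
are related by $\rho^\U$ iff $\sigma=\sigma'$ and $(d,d')\in\rho^\I$. There is an
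$r$-edge from $(\sigma,d)$ to $(\sigma',d')$ iff
\begin{enumerate}
\item[(E1)] $d'\notin\Aux^\I$, $(d,d')\in r^\I$, and $\sigma'=\sigma$; or
\item[(E2)] $d'\in\Aux^\I$, $(d,d')\in r_i^\I$, and $\sigma'=d\,0^i\,1\,\sigma$,
for some $i$ with $r_i\sqsubseteq_\R r$.
\end{enumerate}
Addresses are not required to describe paths in $\I$, so the rewriting will not
have to check that they do.

\begin{lemma}\label{lem:umodel}
For every concept $C$, we have $(\sigma,d)\in C^\U$ iff $d\in C^\I$. Moreover, $\U$
is a model of $\K$.
\end{lemma}
\begin{proof}
The projection to the second component maps the granule of $(\sigma,d)$ onto that
of $d$. It maps the $r$-successors of $(\sigma,d)$ into those of $d$, since
$\I\models\R$, and onto them, since we may take $r_i=r$ in (E2). The first claim
follows by induction on $C$. Thus $\U$ inherits the GCIs and concept assertions
from $\I$. The other assertions hold in the copy at $\zero$. The RIs hold for
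(E1)-edges because $\I\models\R$, and for (E2)-edges because $\sqsubseteq_\R$ is
transitive.
\end{proof}

\begin{lemma}\label{lem:univ}
A tuple $\vec a$ over $\Ind(\A)$ is in $\Cert(\Phi,\K)$ iff $\Phi(\vec a)$ has a
match in $\U$.
\end{lemma}
\begin{proof}
($\Rightarrow$) $\U$ is a model of $\K$.

($\Leftarrow$) Let $\J$ be a model of $\K$. Using Lemma~\ref{lem:step}, we choose
elements $h(\sigma,d)\in\ext{d}^\J$ by induction on the length of $\sigma$, seeds
first.
\begin{itemize}
\item If $e\in\Aux^\I$ and $\sigma=d\,0^i\,1\,\tau$ with $(d,e)\in r_i^\I$, let
$h(\sigma,e)$ be an $r_i$-successor of $h(\tau,d)$ in $\ext{e}^\J$. For any other
seed $e$, take an arbitrary element of $\ext{e}^\J$.
\item For a satellite $d$ of $e$, let $h(\sigma,d)$ be an element of $\ext{d}^\J$
in the granule of $h(\sigma,e)$.
\end{itemize}
Then $h(\sigma,a)=a^\J$ for every individual $a$. Hence $h$ preserves the
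(E1)-edges, which join individuals $a,b$ with $\K\models r(a,b)$, and the asserted
$\rho$-pairs in each copy. By the second item it preserves all of $\rho^\U$. By the
first item and $\J\models\R$ it preserves the (E2)-edges. Finally, if
$(\sigma,d)\in C^\U$, then $d\Vdash C$ by Lemmas~\ref{lem:umodel}
and~\ref{lem:truth}(a), and so $h(\sigma,d)\in C^\J$. Composing with $h$ therefore
turns a match in $\U$ into a match in $\J$.
\end{proof}

\subsection{Rewriting the Query}\label{sec:rewrite}

We can now state the main theorem, which is that of \citet{PTT18} with
$\I^{\mathsf{re}}_\K$ as in Definition~\ref{def:can}.

\begin{theorem}\label{thm:main}
Given a finite set $\R$ of RIs and a $k$-ary CQ $\Phi$, a $k$-ary FO query
$\Phi^\dag_\R$ with the following property can be computed in polynomial time. If
$\K=(\T,\A)$ is a consistent \REL\ KB whose set of RIs is $\R$, and $\A$ is
non-empty and contains the individual names of $\Phi$, then for all
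$\vec a\in\Ind(\A)^k$,
\[
\vec a\in\Cert(\Phi,\K)\quad\text{iff}\quad
\I^{\mathsf{re}}_\K\models\Phi^\dag_\R(\vec a).
\]
\end{theorem}

Let $n$ be the number of terms of $\Phi$, and put $N=n(m+2)$. The proof rests on
the observation that a match can forget the steps it does not use.

\begin{lemma}\label{lem:short}
If $\Phi(\vec a)$ has a match in $\U$, then it has one in which all addresses have
length at most $N$.
\end{lemma}
\begin{proof}
Let $S$ be the set of addresses used by a match, so that $|S|\le n$. For
$\sigma\in S$, define by induction on the length
\[
f(\sigma)=
\begin{cases}
d\,0^i\,1\,f(\tau)&\text{if }\sigma=d\,0^i\,1\,\tau\text{ with }i\le m
  \text{ and }\tau\in S,\\
\zero&\text{otherwise.}
\end{cases}
\]
The recursion passes through distinct members of $S$ and adds at most $m+2$ entries
at each, so $f(\sigma)$ has length at most $N$. Replace every value $(\sigma,d)$ of
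the match by $(f(\sigma),d)$. Individuals stay in place since $f(\zero)=\zero$.
Concept atoms still hold by Lemma~\ref{lem:umodel}. Equal addresses remain equal,
which preserves $\rho$-atoms and (E1)-edges. If a role atom holds by (E2), then
both its addresses are in $S$, and $i\le m$ because $r_i\sqsubseteq_\R r$ for a
role $r$ of $\Phi$. The first case of $f$ thus applies and preserves the edge.
\end{proof}

The rewriting uses fresh variables $z_0,z_1$ for the elements $0,1$, and for each
term $t$ of $\Phi$ a tuple $\vec w_t$ of $N$ fresh variables for its address. For
tuples $\vec u,\vec v$ of terms, let $\vec u\approx\vec v$ be the conjunction of
the componentwise equalities, after padding the shorter tuple on the right with
copies of $z_0$. Juxtaposition denotes concatenation, and $z_0^i$ is $z_0$ repeated
$i$ times. Each atom $\alpha$ of $\Phi$ is translated into a formula $\alpha^*$:
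\begin{align*}
C(t)^*&:=C(t),\\
\rho(t,t')^*&:=\rho(t,t')\wedge\vec w_{t'}\approx\vec w_t,\\
r(t,t')^*&:=\bigl(\neg\Aux(t')\wedge r(t,t')\wedge\vec w_{t'}\approx\vec w_t\bigr)
 \vee\bigvee_{r_i\sqsubseteq_\R r}
 \bigl(\Aux(t')\wedge r_i(t,t')\wedge
 \vec w_{t'}\approx t\,z_0^i\,z_1\,\vec w_t\bigr).
\end{align*}
Let $F$ be the set of answer variables and individual names of $\Phi$, let $\vec y$
be its quantified variables, and let $\vec w$ collect all the $\vec w_t$. We define
\[
\Phi^\dag_\R(\vec x):=\exists z_0,z_1,\vec y,\vec w.\,
\Bigl(z_0\neq z_1\wedge\bigwedge_{t\in F}\vec w_t\approx z_0
\wedge\bigwedge_{\alpha\in\Phi}\alpha^*\Bigr).
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The query depends only on $\Phi$ and $\R$. A role atom yields at most $m+1$
disjuncts, each with at most $N+m+2$ equalities, so the query can be written down
in polynomial time.

Give $z_0,z_1$ any two distinct values $0,1\in\Delta$, and build $\U$ from these.
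Give $\vec x$ the value $\vec a$. An assignment $\nu$ of the remaining variables
corresponds to the map
\[
\pi(t)=\bigl(\nu(\vec w_t)\,000\cdots,\ \nu(t)\bigr)
\]
from the terms of $\Phi$ to $\U$, where $\nu(a)=a$ for individual names. Every
match for $\Phi(\vec a)$ with addresses of length at most $N$ arises in this way,
and $\approx$ expresses equality of addresses. The conjuncts for $F$ say that $\pi$
puts these terms in the copy at $\zero$. By the definition of $\U$ and
Lemma~\ref{lem:umodel}, $\alpha^*$ says that $\alpha$ holds in $\U$ under $\pi$.

Thus some $\nu$ satisfies the body of $\Phi^\dag_\R$ iff $\Phi(\vec a)$ has a match
in $\U$ with addresses of length at most $N$. By Lemmas~\ref{lem:short}
and~\ref{lem:univ}, this is the case iff $\vec a\in\Cert(\Phi,\K)$, whichever $0$
and $1$ were chosen.
\end{proof}

The conditions that filters impose explicitly now follow from the equations.

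\begin{example}
Let $\R=\emptyset$ and consider
$\exists y_1,y_2.(r_i(x_1,y_1)\wedge r_j(x_2,y_2)\wedge\rho(y_1,y_2))$. If $y_1$
and $y_2$ are mapped into $\Aux$, the rewriting demands
\[
x_1\,z_0^i\,z_1\,\vec w_{x_1}\approx\vec w_{y_1}\approx\vec w_{y_2}
\approx x_2\,z_0^j\,z_1\,\vec w_{x_2}.
\]
This forces $x_1=x_2$, and it is impossible unless $i=j$. In the cyclic query
$\exists y_1,y_2.(r_1(y_1,y_2)\wedge\rho(y_1,y_2))$, the variable $y_2$ cannot be
mapped into $\Aux$, since its address would have to be longer than itself.
\end{example}

\section{Relation to the Original Canonical Interpretation}\label{sec:original}

Let $\PK_\K$ be the reachable part of the interpretation printed in Figure~2 of
\citet{PTT18}. Its clauses are phrased as entailments, which translate into our
notation as follows:
\begin{align*}
a\Vdash X&\iff\K\models X(a),&
\ell_a\Vdash X&\iff\K\models\underline{X}(a),\\
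x_C\Vdash X&\iff\K\models C\sqsubseteq X,&
\ell_{x_C}\Vdash X&\iff\K\models C\sqsubseteq\underline{X}.
\end{align*}
Thus $\PK_\K$ is given by Definition~\ref{def:can} with one change. For $X$ a
concept name or of the form $\exists r.D$, the test $x_{C,e}\Vdash X$ is replaced
by
\begin{equation}\tag{$*$}\label{eq:old}
x_C\Vdash X\quad\text{or}\quad\ell_e\Vdash X.
\end{equation}
(The figure also has $\rho$-edges from $x_{C,e}$ to $x_{D,e}$ when
$\K\models C\sqsubseteq\overline{D}$. They add nothing to the reachable part,
because $e\Vdash\overline{C}$ then implies $e\Vdash\overline{D}$.)

Test~\eqref{eq:old} misses consequences that need both $C$ and a property of the
whole granule. With the assertion $D(a)$ and the GCIs $D\sqsubseteq\overline{C}$,
$D\sqsubseteq\underline{B}$, and $B\sqcap C\sqsubseteq A$, it puts $x_{C,a}$ in $B$
and in $C$, but not in $A$. So the printed interpretation need not be a model,
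contrary to Lemma~2 of that paper. No choice of rewriting makes up for this.

\begin{proposition}\label{prop:false}
Let $\Phi=\exists y.(A_1(y)\wedge A_2(y))$. For every FO sentence $\Psi$ there is a
consistent KB $\K$, with a non-empty ABox and no RIs, such that exactly one of
$\K\models\Phi$ and $\PK_\K\models\Psi$ holds.
\end{proposition}

The KBs in the proof meet all the assumptions of \citet{PTT18}, including their
normal form, and $\Psi$ may use all their auxiliary predicates. On the other hand,
the failure to be a model is the only obstacle.

\begin{proposition}\label{prop:printed}
For every KB $\K$ as in Theorem~\ref{thm:main} such that $\PK_\K$ is a model of
$\K$, the equivalence of that theorem holds with $\PK_\K$ in place of
$\I^{\mathsf{re}}_\K$ and the same query $\Phi^\dag_\R$.
\end{proposition}

Finally, the correction keeps the first phase of the combined approach tractable.

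\begin{proposition}\label{prop:ptime}
For a consistent KB $\K$ with a non-empty ABox, $\I^{\mathsf{re}}_\K$ can be
computed in polynomial time.
\end{proposition}

\section{Conclusions}

With a corrected canonical interpretation, the rewriting theorem for \REL\ follows
from two facts: the unraveling is a universal model, and the part of it that a
query needs can be described by tuples of canonical elements. Granules cause no
extra work in the rewriting, since indiscernible elements share an address.

The price of the short proof is $n^2(m+2)+2$ additional variables and a universal
quantifier for each lower approximation in the query. We make no claim about
performance on database systems, where filters may well remain preferable.

\appendix
\section{Proofs for Section~\ref{sec:original}}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Choose five concept names $D,B_1,B_2,C_1,C_2$ that occur in neither $\Phi$ nor
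$\Psi$. For $j\in\{1,2\}$, let $\K_j$ have the ABox $\{D(a)\}$ and the TBox
\[
\T_j=\{D\sqsubseteq\overline{C_1},\ D\sqsubseteq\overline{C_2},\
D\sqsubseteq\underline{B_1},\ D\sqsubseteq\underline{B_2},\
B_1\sqcap C_1\sqsubseteq A_1,\ B_2\sqcap C_j\sqsubseteq A_2\}.
\]
It has a model $\M_j$ with the single granule $\{a,c_1,c_2\}$, in which $B_1$ and
$B_2$ hold everywhere, $D$ holds only at $a$, $C_i$ only at $c_i$, $A_1$ only at
$c_1$, and $A_2$ only at $c_j$. The model $\M_2$ shows $\K_2\not\models\Phi$. In
contrast, $\K_1\models\Phi$, since the granule of $a$ must contain an instance of
$C_1$, which then satisfies $B_1$, $B_2$, $A_1$, and $A_2$.

Each of the thirteen concepts $E\in\Con(\T_j)$ satisfies
$\K_j\models\overline{E}(a)$. Hence $\PK_{\K_j}$ has no role edges and consists of
one granule, with the elements $a$, $\ell_a$, and all the $x_{E,a}$. We claim that
in this interpretation
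\[
A_1\text{ is }\{x_{A_1,a},\ x_{B_1\sqcap C_1,a}\}
\qquad\text{and}\qquad
A_2\text{ is }\{x_{A_2,a},\ x_{B_2\sqcap C_j,a}\}.
\]
The listed elements pass test~\eqref{eq:old}. In $\M_j$, the element $a$ is in
neither $A_1$ nor $A_2$. This excludes $a$, $\ell_a$, the second alternative
of~\eqref{eq:old}, and the first alternative for
$E\in\{D,B_1,B_2,\overline{C_1},\overline{C_2},\underline{B_1},\underline{B_2}\}$.
For each of the six remaining concepts $E$, add to $\M_j$ a one-element granule
that satisfies just the names in $E$, together with $A_1$ if $E=B_1\sqcap C_1$ and
$A_2$ if $E=B_2\sqcap C_j$. The result is a model of $\K_j$ that refutes the other
subsumptions $E\sqsubseteq A_i$. This proves the claim.

Renaming $x_{B_2\sqcap C_1,a}$ to $x_{B_2\sqcap C_2,a}$ is therefore an isomorphism
from $\PK_{\K_1}$ to $\PK_{\K_2}$ for all symbols other than the five chosen names.
It preserves the sorts of elements and the pair $(a,\ell_a)$, and hence the
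auxiliary predicates $\Aux$, $\Aux_\rho$, and $\rho_\ell$ of \citet{PTT18}. So
$\Psi$ has the same truth value in both interpretations, and it is wrong for one of
the two KBs.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:printed}]
Test~\eqref{eq:old} implies $x_{C,e}\Vdash X$. Thus in $\PK_\K$, too, each element
$d$ of a concept name $A$ satisfies $d\Vdash A$, and each $r$-edge $(d,x_D)$
satisfies $d\Vdash\exists r.D$. The proofs of Lemma~\ref{lem:step} and
Lemma~\ref{lem:truth}(a) use nothing else about the test. Lemma~\ref{lem:truth}(b)
serves only to show that the canonical interpretation is a model, which is now
assumed. The rest of Section~\ref{sec:combined} applies verbatim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ptime}]
We use completion rules in the style of \citet{BBL05} and \citet{PZ13}. Let
$\Gamma$ consist of $\Con(\T)$, the concept names of $\K$, and the concepts
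$\exists r.D$ and $\overline{D}$ for $D\in\Con(\T)$ and $r$ a role name of $\K$. We
build an interpretation $\I'$ whose elements carry labels from $\Gamma$. Concept
names are interpreted by their labels, and $\rho$ is generated as in
Definition~\ref{def:can}. Start with the ABox and apply the following rules
exhaustively, adding only labels from $\Gamma$.
\begin{enumerate}
\item Add $\ell_e$ for each seed $e$ that is present. Label every element with
$\top$, and label $x_C$ and $x_{C,e}$ with $C$. Close the labels under the GCIs and
the edges under the RIs.
\item If $d$ has the label $C\sqcap D$, give it the labels $C$ and $D$, and
conversely.
\item If $d$ has the label $\exists r.D$, add $x_D$ and an $r$-edge from $d$ to it.
If $d$ has an $r$-successor labeled $D$, label $d$ with $\exists r.D$.
\item If $d$ has the label $\overline{D}$, add $x_{D,e}$ for each seed $e$ in its
granule. If some element of its granule is labeled $D$, label $d$ with
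$\overline{D}$.
\item If $d$ has the label $\underline{D}$, label its whole granule with $D$. If
some $\ell_e$ in its granule is labeled $D$, label $d$ with $\underline{D}$.
\end{enumerate}
There are polynomially many possible elements, edges, and labels, so this takes
polynomial time. By Lemma~\ref{lem:step}, each rule maintains the invariant that
all elements and edges belong to $\I$ and that $d\Vdash C$ for every label $C$ of
$d$. In particular, $\bot$ is never a label.

When no rule adds anything, induction on $C\in\Gamma$ shows that $d$ is labeled $C$
iff $d\in C^{\I'}$. Hence $\I'$ is a model of $\K$, and $d\in\ext{d}^{\I'}$ for each
of its elements $d$. So $d\Vdash C$ implies $d\in C^{\I'}$, and therefore $d$ is
labeled $C$ if $C\in\Gamma$. Concept and role names outside $\K$ are empty in
$\I'$, so no test of Definition~\ref{def:can} that involves them succeeds. By rules
1, 3, and~4, and because it is a model, $\I'$ thus contains all the elements and
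facts required by Definition~\ref{def:can}. Together with the invariant, this gives
$\I'=\I$.
\end{proof}

\end{document}
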